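\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{oracle}{Oracle}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\good}{\mathcal{T}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Minimax Optimal $Q$-learning with Linear Function Approximation\\ via Average Distribution Shift Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

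\begin{abstract}
A linear optimal $Q$-function does not by itself make reinforcement learning tractable. Du, Luo, Wang and Zhang showed that a suboptimality gap $\gamma$ and a low variance condition with constant $C$ restore tractability: for small $\epsilon$, a large polynomial in $1/\epsilon$ trajectories gives an $\epsilon$-optimal policy. We determine the sample complexity of their problem up to logarithmic factors. With $d_0$ state features, $K$ actions and horizon $H$, it is $\widetilde\Theta(Cd_0KH/\gamma^2)$. Our algorithm runs in polynomial time and returns an \emph{exactly} optimal policy. It yields $O(\log T)$ expected regret, which answers a question of theirs, and it tolerates approximation error.

We also weaken the assumptions. The loss of a greedy decision is always at most linear in the average prediction error. We prove that any exponent larger than one suffices for polynomial sample complexity. This criterion contains the low variance condition and the hypercontractivity condition of Wang, Wang and Kakade, and it also covers problems with no gap.
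\end{abstract}

\section{Introduction}
$Q$-learning estimates the optimal state-action value function $Q^*$ and then acts greedily. In a large state space the estimate must come from a function class, and the basic case is that $Q^*$ is linear in known features. This assumption alone is too weak: exponentially many trajectories may be needed~\cite{weisz}, even if every suboptimal action loses a constant amount~\cite{wwk}.

Du et al.~\cite{dmq} obtained a positive result for stochastic transitions by assuming a gap together with a low variance condition. Their algorithm, Difference Maximization $Q$-learning (DMQ), finds an $\epsilon$-optimal policy from $\mathrm{poly}(1/\epsilon)$ trajectories once $\epsilon$ is polynomially small in all other parameters. Each batch in their analysis has at least $\epsilon^{-12}$ trajectories. Wang et al.~\cite{wwk} removed the dependence on the number of actions, and showed that hypercontractive features can replace low variance. Neither paper identifies the optimal rate, and both need the gap. We therefore ask:
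\begin{center}
\emph{How many trajectories does this problem require, and how far can its assumptions be relaxed?}
\end{center}

\paragraph{Our Contributions}
The first result settles the rate under exactly the assumptions of~\cite{dmq}.

\begin{thm}[Main Theorem (informal)]
Suppose $Q^*(\cdot,a)$ is linear in $d_0$ state features for each of $K$ actions and $H$ levels, the gap is $\gamma$, and the low variance constant is $C$. Then $\widetilde O(Cd_0KH/\gamma^2)$ trajectories suffice to find an exactly optimal policy. If $H\ge 2\log_2d_0+2$, then $\Omega(Cd_0KH/\gamma^2)$ trajectories are necessary even to find a $\gamma/(3C)$-optimal policy.
\end{thm}

For general state-action features in $\R^d$ the upper bound is $\widetilde O(CdH\min\{d,\log K\}/\gamma^2)$, so it also applies to exponentially many actions. It implies $O(\log T)$ regret and survives an approximation error of order $\gamma/\sqrt{Cd}$, up to logarithms. Both extensions were posed as open problems in~\cite{dmq}.

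The second result replaces the gap and the low variance condition by one weaker hypothesis.

\begin{thm}[Beyond low variance (informal)]
Suppose $Q^*$ is linear, and a predictor with small average error $\alpha$ gives a greedy rule with average loss at most $A\alpha^p$, for a fixed $p>1$. Then $\mathrm{poly}(d,H,A,1/\epsilon)$ trajectories suffice to find an $\epsilon$-optimal policy, and the dependence on $\epsilon$ is $\widetilde O(\epsilon^{-2/p})$.
\end{thm}

Every MDP with linear $Q^*$ satisfies this hypothesis with $p=1$ and $A=2$. The known lower bounds therefore show that the condition $p>1$ cannot be dropped.

The proofs rest on three points. First, under low variance, the last level at which a policy makes mistakes has mistake probability at least $1/C$. A roll-out that passes a coarse test is thus exactly optimal, and its return is an unbiased label that never has to be collected again. Second, we round the estimated values so that the algorithm can be coupled with a run that never looks at its labels. The regression design of that run is independent of the noise, which saves a factor of $d$. Third, without low variance the labels are biased, but suitable weights make the prediction error linear in the \emph{average} bias. A superlinear loss bound then keeps the error from growing with the number of levels.

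\subsection{Organization}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:oracle} and~\ref{sec:algo} describe the oracle and the algorithm. Section~\ref{sec:main} states the results, and Section~\ref{sec:dis} lists what remains open. The proofs are in the appendix.

\section{Related Work}\label{sec:rel}
The closest papers are~\cite{dmq,wwk}. From~\cite{dmq} we take the plan of checking for distribution shift, recursing on a level that fails the check, and bounding the recursion with a determinant.

Other positive results for linear $Q^*$ restrict the dynamics or strengthen the access to them. Wen and Van Roy~\cite{wen} treat fully deterministic systems. Du et al.~\cite{agnostic} treat deterministic transitions with a gap. They allow approximation error of order $\gamma/\sqrt d$ and use $\mathrm{poly}(d,H)/\gamma^2$ trajectories when rewards are random. Deterministic transitions satisfy the low variance condition with $C=1$. A gap also suffices given a generative model~\cite{good} or the ability to revisit states~\cite{revisit}. We use neither. Ke et al.~\cite{frozen} avoid resampling by learning only at the last uncovered step, assuming deterministic transitions and linear $Q^\pi$ for every $\pi$. Logarithmic regret is known for linear MDPs~\cite{logregret}.

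Several of our tools come from other settings. Auer~\cite{auer} made the design independent of the noise to replace $d$ by $\log K$ in linear bandits. Choosing the first action within a tolerance is used for replicability by Zhang et al.~\cite{list}. Our weights are those of He et al.~\cite{weights} for corrupted bandits. Superlinear comparisons between decision loss and estimation error are classical in classification~\cite{at} and have been used to obtain fast rates in reinforcement learning~\cite{farahmand,hku}. Here they serve to make online exploration possible without Bellman completeness. Our lower bound places the bandit instances of Mannor and Tsitsiklis~\cite{mt} on a tree, in the manner of Domingues et al.~\cite{domingues}.

\section{Preliminaries}\label{sec:pre}
\paragraph{Notations}
Let $[k]=\{1,\dots,k\}$ and $\norm{x}_\Lambda=\sqrt{x^\top\Lambda x}$. The $e_i$ are standard basis vectors. The symbol $\widetilde O$ hides logarithmic factors.

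\paragraph{Markov Decision Processes (MDPs)}
The state space is divided into levels $\states_1,\dots,\states_H$, which may be infinite. The action set is $[K]$. Each episode starts at a fixed state $s_1$, and the learner observes its trajectory $s_1,a_1,r_1,\dots,s_H,a_H,r_H$. Rewards may be random. They are nonnegative and sum to at most $1$ along every trajectory.

A \emph{rule} at level $h$ is a measurable map $\pi_h:\states_h\to[K]$, and a deterministic policy is a sequence of $H$ rules. The law of $s_h$ under $\pi$ is $\dist_h^\pi$. It depends only on the prefix $\pi_{1:h-1}$. The value functions $Q^\pi,V^\pi,Q^*,V^*$ are as usual. Ties are broken towards the smallest action, so $\pi^*(s)$ is the smallest optimal action. Put $\gap(s,a)=V^*(s)-Q^*(s,a)$, and say that $\pi$ \emph{errs} at $s$ if $\gap(s,\pi(s))>0$. Telescoping the Bellman equation gives, for $s\in\states_h$,
\begin{equation}\label{eq:pd}
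V^*(s)-V^\pi(s)=\E\Big[\sum_{j\ge h}\gap(s_j,\pi(s_j))\,\Big|\,s_h=s,\pi\Big].
\end{equation}
Likewise, $Q^*(s,a)-Q^\pi(s,a)$ is the expected sum over $j>h$ given $(s_h,a_h)=(s,a)$. The regret of playing $\pi^1,\dots,\pi^T$ is $\sum_t(V^*(s_1)-V^{\pi^t}(s_1))$.

The next two assumptions are those of~\cite{dmq}. As there, the learner knows the constants.

\begin{asmp}[Gap]\label{as:gap}
For some $\gamma\in(0,1]$, every positive value of $\gap(s,a)$ is at least $\gamma$.
\end{asmp}

\begin{asmp}[Low variance]\label{as:var}
For some $C\ge1$, every deterministic $\pi$ and every $h$ satisfy
\[
\E_{s\sim\dist_h^\pi}\big[(V^*(s)-V^\pi(s))^2\big]\le C\big(\E_{s\sim\dist_h^\pi}[V^*(s)-V^\pi(s)]\big)^2 .
\]
\end{asmp}

\paragraph{Function Approximation}
The learner has features $\phi(s,a)\in\R^d$ with $\norm{\phi(s,a)}_2\le1$.

\begin{asmp}[Linear $Q^*$]\label{as:lin}
For a known $B\ge1$ there are $\theta_1,\dots,\theta_H$ with $\norm{\theta_h}_2\le B$ such that $|Q^*(s,a)-\phi(s,a)^\top\theta_h|\le\zeta$ for all $s\in\states_h$ and $a\in[K]$.
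\end{asmp}

The model of~\cite{dmq}, which we call the \emph{per-action model}, has $Q^*(s,a)=\phi_0(s)^\top\theta_h^a$ with $\phi_0(s)$ and $\theta_h^a$ in the unit ball of $\R^{d_0}$. It is the special case $\phi(s,a)=e_a\otimes\phi_0(s)$, $d=d_0K$, $B=\sqrt K$, $\zeta=0$.

\section{Average Distribution Shift Checking Oracle}\label{sec:oracle}
Let $\Lambda_h\succ0$ be the regularized covariance matrix of the data at level $h$, and put
\[
u_h(s,a)=\norm{\phi(s,a)}_{\Lambda_h^{-1}}.
\]
This is the largest disagreement at $(s,a)$ between two linear predictors at $\Lambda_h$-distance one. The oracle of~\cite{dmq} maximizes an average disagreement. Ours averages a truncated maximal disagreement, so its analysis needs only scalar concentration.

Fix a radius $\rho\in(0,1]$ and a weight function $\omega:[0,\infty)\to(0,1]$. Define the \emph{score}
\[
g(u)=\min\{\omega(u)u^2,\ \rho^{-2}\}.
\]
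Each level has a list of $m$ rules used for exploration, called \emph{probes}.

\begin{oracle}\label{or:check}
Given states $t_1,\dots,t_N\in\states_h$, return a probe $\sigma$ with $\frac1N\sum_{i}g\big(u_h(t_i,\sigma(t_i))\big)>2$. If there is none, return $\mathrm{False}$.
\end{oracle}

The \emph{mean score} of a probe is the expectation of this average under the law of the $t_i$.

\section{Incremental Difference Maximization $Q$-learning}\label{sec:algo}
Let $\delta\in(0,1)$ be the failure probability, and set
\begin{equation}\label{eq:par}
\lambda=\frac{\rho^2}{16B^2},\qquad n=\Big\lceil5d\log\frac e\lambda\Big\rceil,\qquad \iota=\log\frac{800\,mnH^2}{\rho^2\delta}.
\end{equation}
For each level, Algorithm~\ref{alg} keeps a global matrix $\Lambda_h$ and a global vector $z_h$. They define the estimate $\hat\theta_h=\Lambda_h^{-1}z_h$ and an \emph{exploitation rule} $G_h$, specified below.

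A call at level $h$ receives a prefix that ends with a probe. It repairs later levels until the roll-out passes every check, and then adds one batch of labels at level $h$. A rule placed in a prefix is a fixed map, which later updates do not change. No label is ever discarded.

\begin{algorithm}[ht]
\caption{Incremental DMQ}\label{alg}
\begin{algorithmic}[1]
\State Set $\Lambda_h=\lambda I$ and $z_h=0$ for all $h$. Output \Call{Learn}{$0,\emptyset$}.
\Procedure{Learn}{$h,\pi_{1:h}$}
\Loop
\State Set $\pi=(\pi_{1:h},G_{h+1},\dots,G_H)$ and collect $N$ trajectories with $\pi$. \Comment{test batch}
\State For each $j>h$, run Oracle~\ref{or:check} on the $N$ states at level $j$.
\State If every answer is False, exit the loop.
\State Let $j>h$ be the first level with an answer $\sigma\ne\mathrm{False}$. Call \Call{Learn}{$j,(\pi_{1:j-1},\sigma)$}.
\EndLoop
\State If $h=0$, return $\pi$.
\State Collect $N$ new trajectories with $\pi$. \Comment{label batch}
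\State For the $i$-th one, let $\phi_i=\phi(s_h,a_h)$, $y_i=\sum_{j\ge h}r_j$ and $c_i=\omega(\norm{\phi_i}_{\Lambda_h^{-1}})/N$.
\State Update $\Lambda_h\gets\Lambda_h+\sum_ic_i\phi_i\phi_i^\top$ and $z_h\gets z_h+\sum_ic_i\phi_iy_i$.
\State If this was the $n$-th update of level $h$, abort the whole run and output any policy.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{The rounded version}
Take $\omega\equiv1$ and the single probe $\sigma(s)=\arg\max_au_h(s,a)$, so that $m=1$. Set
\[
\rho=\frac{\gamma}{9\sqrt C},\qquad N=\big\lceil16\rho^{-2}(\min\{n,\log K\}+\iota)\big\rceil .
\]
Call $s\in\states_h$ \emph{certified} if $\rho\max_au_h(s,a)\le\gamma/4$. At a certified state, $G_h(s)$ is the smallest $a$ with
\begin{equation}\label{eq:round}
\phi(s,a)^\top\hat\theta_h>\max_{a'}\phi(s,a')^\top\hat\theta_h-\gamma/2 .
\end{equation}
At all other states, $G_h(s)=1$.

\paragraph{The weighted version}
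Take $\omega(u)=1/\max\{1,u\}$, and let $G_h(s)=\arg\max_a\phi(s,a)^\top\hat\theta_h$ be the greedy rule. The probes $\sigma_1,\dots,\sigma_m$ are fixed in advance and satisfy
\begin{equation}\label{eq:span}
\max_a|\phi(s,a)^\top v|\le2\sum_{k=1}^m|\phi(s,\sigma_k(s))^\top v|\qquad\text{for all }s\text{ and }v.
\end{equation}
The $K$ constant rules have this property. So does a $2$-approximate barycentric spanner of $\{\phi(s,a)\}_a$ at each state. This is a set of at most $d$ of the vectors that expresses all of them with coefficients in $[-2,2]$, and it can be found in polynomial time~\cite{ak}. Thus we can always take $m\le\min\{K,d\}$. Given an accuracy $\alpha\in(0,1]$, set
\[
\rho=\frac{\alpha}{10m},\qquad N=\big\lceil24\,n\iota\rho^{-2}\big\rceil .
\]

Both versions use $\mathrm{poly}(d,K,H)$ arithmetic operations per trajectory.

\section{Minimax Optimal $Q$-learning with Linear Function Approximation}\label{sec:main}
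\subsection{The optimal rate under low variance}

\begin{thm}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{as:gap}, \ref{as:var} and~\ref{as:lin} hold with $\zeta\le\gamma/(36\sqrt{Cn})$. Let $\ell=\log(2BC/\gamma)$. The rounded version of Algorithm~\ref{alg} uses at most
\[
4nHN=O\left(\frac{CdH\ell}{\gamma^2}\Big(\min\{d\ell,\log K\}+\log\frac{2CdHB}{\gamma\delta}\Big)\right)
\]
trajectories. With probability at least $1-\delta$, its output $\hat\pi$ satisfies $V^{\hat\pi}(s_1)=V^*(s_1)$.
\end{thm}

In the per-action model the bound reads
\begin{equation}\label{eq:peraction}
O\left(\frac{Cd_0KH}{\gamma^2}\,\log\frac{2CK}{\gamma}\,\log\frac{2Cd_0KH}{\gamma\delta}\right).
\end{equation}
Each episode has regret at most one. If we play $\hat\pi$ after the algorithm stops, then with probability $1-\delta$ the regret is at most~\eqref{eq:peraction} for all $T$. For a given $T$, the choice $\delta=1/T$ gives expected regret $O(\log T)$.

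\begin{thm}[Lower bound]\label{thm:lower}
Let $d_0\ge3$, $K\ge2$, $H\ge2\log_2d_0+2$, $C\ge1$ and $\gamma\le1/4$. There is a finite family of MDPs in the per-action model, all satisfying Assumptions~\ref{as:gap} and~\ref{as:var}, with the following properties.
\begin{enumerate}
\item If an algorithm uses at most $T$ trajectories and returns a $\gamma/(3C)$-optimal policy with probability at least $1-\delta$ on each of them, then
\[
T\ge\frac{Cd_0KH}{352\,\gamma^2}\log\frac1{4\delta}.
\]
\item For all sufficiently large $T$, every algorithm has expected regret $\Omega(d_0KH\gamma^{-1}\log T)$ on one of them.
\end{enumerate}
\end{thm}

The theorem of~\cite{dmq} concerns $\epsilon$ that is polynomially small in $\gamma$ and $1/C$. For every $\epsilon\le\gamma/(3C)$, the two theorems above determine the dependence on $C,d_0,K,H$ and $\gamma$ simultaneously, up to logarithms.

\subsection{Beyond the gap and the low variance condition}
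For $s\in\states_h$ let $\err_\theta(s)=\max_a|\phi(s,a)^\top(\theta-\theta_h)|$. Call $\theta$ \emph{$\alpha$-accurate} on a distribution $\dist$ over $\states_h$ if $\E_{s\sim\dist}\min\{1,\err_\theta(s)\}\le\alpha$. Fix probes satisfying~\eqref{eq:span}.

\begin{defn}[Loss modulus]
A level $h$ is \emph{greedy} for a deterministic policy $\pi$ if $\pi_h$ is the greedy rule of some $\theta$ that is $\alpha$-accurate on $\dist_h^\pi$. A policy or prefix is \emph{$\alpha$-admissible} if it plays a probe at every level that is not greedy. Let $\psi(\alpha)$ be the supremum of $\E_{s\sim\dist_h^\pi}[\gap(s,\pi(s))]$ over all $\alpha$-admissible $\pi$ and their greedy levels $h$.
\end{defn}

If $\zeta=0$, the greedy rule of $\theta$ loses at most $\min\{1,2\,\err_\theta(s)\}$ at $s$. Hence $\psi(\alpha)\le2\alpha$ always holds. It is enough to beat this trivial bound by a polynomial factor at a single scale.

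\begin{thm}[Superlinear loss suffices]\label{thm:general}
Suppose Assumption~\ref{as:lin} holds with $\zeta\le\alpha/(40m\sqrt n)$, and
\[
\psi(\alpha)\le\frac{\alpha}{80\,mnH}.
\]
The weighted version of Algorithm~\ref{alg} uses at most $4nHN=\widetilde O(m^2d^2H/\alpha^2)$ trajectories. With probability at least $1-\delta$, its output satisfies $V^{\hat\pi}(s_1)\ge V^*(s_1)-H\psi(\alpha)$.
\end{thm}

Suppose that $\zeta=0$ and $\psi(\alpha)\le A\alpha^p$ for all $\alpha\le\alpha_0$, with known $A$, $\alpha_0\le 1$ and $p>1$. Choose $\alpha\le\alpha_0$ so that $AH\alpha^p\le\epsilon$ and $80AmnH\alpha^{p-1}\le1$. For fixed $p$, this gives an $\epsilon$-optimal policy from
\[
\widetilde O\Big(m^2d^2H\big[(AH/\epsilon)^{2/p}+(AmdH)^{2/(p-1)}+\alpha_0^{-2}\big]\Big)
\]
trajectories.

We give three sufficient conditions. For $q>1$ and $\kappa\ge1$, call a policy $\pi$ \emph{$(q,\kappa)$-regular} if, for all $h$, $k$ and $v$, the variable $X=\phi(s,\sigma_k(s))^\top v$ with $s\sim\dist_h^\pi$ satisfies $\norm{X}_{L^q}\le\kappa\norm{X}_{L^1}$. A \emph{reference policy} is a deterministic policy that, at each level, either plays a probe or never errs.

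\begin{prop}\label{prop}
Let $\zeta=0$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:gap} and~\ref{as:var}, $\psi(\alpha)=0$ for $\alpha<\gamma/(2C)$.
\item[(b)] Suppose Assumption~\ref{as:gap} holds and every reference policy is $(q,\kappa)$-regular. Then $\psi(\alpha)\le H(16m\kappa\alpha/\gamma)^q$ whenever the right side is at most $\alpha$.
\item[(c)] Let $\beta,\tau>0$. Suppose every $\alpha$-admissible $\pi$ is $(q,\kappa)$-regular and satisfies
\[
\prob_{s\sim\dist_h^\pi}[\,0<\gap(s,a)\le t\text{ for some }a\,]\le(t/\tau)^\beta\qquad\text{for all }h\text{ and }t>0.
\]
If $(2\kappa\alpha)^q<\alpha$, then $\psi(\alpha)\le2\tau(8m\kappa\alpha/\tau)^p$, where $p=\frac{q(1+\beta)}{q+\beta}>1$.
\end{enumerate}
\end{prop}

The hypercontractivity condition of~\cite{wwk} asks that $\E X^4\le C'(\E X^2)^2$ for all linear forms $X$ of the features, under all policies. By H\"older's inequality it makes every policy $(4,(C')^{3/4})$-regular, so it is a special case of~(b).

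Part (b) is strictly more general than both earlier conditions. Take a deterministic system with linear $Q^*$, a gap, $K\ge2$ and unique optimal actions. At each level $h\ge2$, attach fresh noise $z$ to its state $x$, and add $z$ to the features. Let $z$ be uniform on a small ball in a nonzero subspace of $\theta_h^\perp$, which may depend on $x$. With constant probes, a reference policy follows a single path of the original system. Its features are then log-concave, hence $(2,\kappa)$-regular for a universal $\kappa$~\cite{borell}. However, a policy can use $z$ to err with arbitrarily small probability, so low variance fails for every $C$ by Lemma~\ref{lem:last}. Hypercontractivity also fails if some linear form vanishes on the features at one reachable $x$ but not at another of the same level, because a policy can visit the second with arbitrarily small probability.

Part (c) needs no gap. For example, in the per-action model with constant probes, suppose that after every transition each unit projection of $\phi_0(s_{h+1})$ has density at most $L$. Such a projection is bounded by $1$ and has mean absolute value at least $1/(4L)$. Hence every policy is $(q,4L)$-regular for all $q$. Let $\mu$ be the least nonzero value of $\|\theta_h^a-\theta_h^{a'}\|_2$. A union bound over pairs of actions gives the margin condition with $\beta=1$, for any $\tau\le\mu/(LK^2)$ that is at most every positive gap at $s_1$.

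\section{Discussion}\label{sec:dis}
\paragraph{Regret}
The order $\log T$ is optimal, but our upper and lower bounds on its coefficient differ by a factor $\widetilde O(C/\gamma)$. We also do not know how to attain the upper bound without knowing $C$ and $\gamma$.

\paragraph{Rates in Other Regimes}
Theorem~\ref{thm:lower} concerns the per-action model and small $\epsilon$. We do not claim that the factor $\min\{d,\log K\}$ for general features, or the exponents in Theorem~\ref{thm:general}, are optimal.

\paragraph{General Function Classes}
Lemma~\ref{lem:last} does not use linearity, and the loss modulus makes sense for any class of predictors. It would be interesting to find the optimal rates for classes of bounded eluder dimension.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}
We first fix notation for the labels. Suppose label $i$ was collected at the pair $(s^i,a^i)$ with policy $\pi$. Its \emph{bias} and \emph{noise} are
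\[
b_i=Q^*(s^i,a^i)-Q^\pi(s^i,a^i)\in[0,1],\qquad \xi_i=y_i-Q^\pi(s^i,a^i).
\]
Given the history up to $(s^i,a^i)$, the noise has mean zero and lies in a fixed interval of length one. Summing over all labels collected so far at level $h$, put
\[
\Gamma_h=\sum_ic_i\phi_ib_i,\qquad \Xi_h=\sum_ic_i\phi_i\xi_i .
\]
The hypotheses on $\zeta$ in Theorems~\ref{thm:upper} and~\ref{thm:general} both say that $\zeta\le\rho/(4\sqrt n)$. The three lemmas used in the proof are proved after it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The number of trajectories is bounded by Lemma~\ref{lem:count}, with $n=O(d\ell)$. It remains to prove optimality.

\emph{Step 1: an ideal run.}
Consider the run in which every exploitation rule plays $\pi^*(s)$ at its certified states and action $1$ elsewhere. This run computes $\hat\theta_h$ but never uses it. Each policy $\tilde\pi$ that it executes has a \emph{twin}, in which each exploitation rule is replaced by the actual rule $G_h$. Here $G_h$ is built from the values of $(\Lambda_h,\hat\theta_h)$ at the time the ideal rule was created. Drive the actual and ideal runs with the same randomness. They coincide, and the actual run executes the twins, until the ideal run visits a state where its policy and the twin differ. All quantities below refer to the ideal run. Let $\good$ be the event of Lemma~\ref{lem:count} for this run.

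\emph{Step 2: the ideal labels are unbiased.}
Suppose $\good$ holds and the loop of a call at level $h\ge0$ ends with policy $\tilde\pi$. At each level $j>h$ the probe has mean score at most $4$. Its score at an uncertified state is at least $(\gamma/4\rho)^2$. By Markov's inequality,
\[
\prob_{s\sim\dist_j^{\tilde\pi}}[s\text{ is not certified}]\le\frac{64\rho^2}{\gamma^2}=\frac{64}{81C}<\frac1C .
\]
At these levels $\tilde\pi$ can err only at uncertified states. By Lemma~\ref{lem:last}, it almost surely does not err after level $h$. By~\eqref{eq:pd}, almost surely on $\good$ all $b_i$ vanish, and the ideal output is optimal.

\emph{Step 3: where a twin can differ.}
For given values of $\Lambda_h$ and $\Xi_h$, call $s\in\states_h$ \emph{noisy} if
\[
|\phi(s,a)^\top\Lambda_h^{-1}\Xi_h|>\tfrac\rho4\,u_h(s,a)\quad\text{for some }a .
\]
On $\good$ we have $\Gamma_h=0$. If $s$ is certified and not noisy, Lemma~\ref{lem:reg}(i) gives, for every $a$,
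\[
|\phi(s,a)^\top\hat\theta_h-Q^*(s,a)|\le\tfrac{3\rho}4u_h(s,a)+\zeta\le\tfrac{3\gamma}{16}+\tfrac{\gamma}{36}<\tfrac\gamma4 .
\]
By Assumption~\ref{as:gap}, the actions satisfying~\eqref{eq:round} are then exactly the optimal ones, so $G_h(s)=\pi^*(s)$. Thus a policy and its twin differ only at states that are noisy for the data from which the rule at that level was built.

\emph{Step 4: many actions.}
If $n\le\log K$, Lemma~\ref{lem:reg}(ii) applies. With probability at least $1-\delta/3$, no state is ever noisy. On this event and $\good$, the two runs have the same output, and we are done.

\emph{Step 5: few actions.}
Now let $\log K<n$. Let $\mathcal G$ be the $\sigma$-field generated by all test trajectories and by the part of each label trajectory up to its pair $(s^i,a^i)$. The ideal run makes no decision based on the rest of a label trajectory. So all its policies, the vectors $\phi_i$ and the matrices $\Lambda_h$ are $\mathcal G$-measurable. The remaining parts of the label trajectories may be drawn after everything else. Hence, given $\mathcal G$, the $\xi_i$ are independent and centered.

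Fix $(s,a)$ and a number of updates at level $h$. The coefficients of the $\xi_i$ in $\phi(s,a)^\top\Lambda_h^{-1}\Xi_h$ satisfy
\[
\sum_i\Big(\frac{\phi(s,a)^\top\Lambda_h^{-1}\phi_i}{N}\Big)^2\le\frac{u_h(s,a)^2}{N},
\]
since $\frac1N\sum_i\phi_i\phi_i^\top\preceq\Lambda_h$. Hoeffding's inequality gives $\prob[s\text{ is noisy}\mid\mathcal G]\le2Ke^{-N\rho^2/8}$.

Let $W_t$ be the probability, given everything before batch $t$, that one trajectory of that batch visits a state that is noisy in the sense of Step~3. Put $W_t=0$ if there is no such batch. The state distributions of the batch are $\mathcal G$-measurable. Integrating the last bound against them and summing over levels gives $\E W_t\le2HKe^{-N\rho^2/8}$.

There are at most $4nH$ batches, and $C\le N$. By a union bound and Markov's inequality, the probability that some trajectory visits a noisy state, or that some $W_t\ge1/C$, is at most
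\[
4nH(N+C)\cdot2HKe^{-N\rho^2/8}\le256\,nH^2K\rho^{-2}e^{-N\rho^2/16}\le\delta/3 .
\]
The first inequality uses $xe^{-x}\le1$ with $x=N\rho^2/16$.

Outside this event and on $\good$, the two runs coincide, and $\hat\pi$ is the twin of the ideal output $\tilde\pi$. The policy $\tilde\pi$ is optimal and is the policy of the last batch. A trajectory of $\hat\pi$ can therefore be coupled to agree with one of $\tilde\pi$ except with probability less than $1/C$. So $\hat\pi$ errs with probability less than $1/C$ at every level. Lemma~\ref{lem:last} and~\eqref{eq:pd} show that $\hat\pi$ is optimal.
\end{proof}

\begin{lem}[The last mistake is frequent]\label{lem:last}
Suppose Assumption~\ref{as:var} holds. Let $\pi$ be deterministic, let $p_j$ be the probability that it errs at $s_j\sim\dist_j^\pi$, and let $h\ge0$. If $p_j<1/C$ for all $j>h$, then $p_j=0$ for all $j>h$.
\end{lem}
\begin{proof}
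Otherwise let $j>h$ be the largest level with $p_j>0$, and let $X=V^*(s_j)-V^\pi(s_j)$. By~\eqref{eq:pd}, $X=\gap(s_j,\pi(s_j))$ almost surely. Thus $\prob[X>0]=p_j$ and $\E X>0$. Cauchy--Schwarz and Assumption~\ref{as:var} give $(\E X)^2\le p_j\E X^2\le Cp_j(\E X)^2$. Hence $p_j\ge1/C$, a contradiction.
\end{proof}

We use the multiplicative Chernoff bounds in the following form. If $\bar X$ is the average of $N$ i.i.d.\ variables in $[0,R]$ with mean $\mu\le\mu'$, then
\begin{equation}\label{eq:chernoff}
\prob[\bar X\ge2\mu']\le e^{-N\mu'/(3R)},\qquad \prob[\bar X\le\mu/2]\le e^{-N\mu/(8R)} .
\end{equation}

\begin{lem}[Few updates]\label{lem:count}
Run Algorithm~\ref{alg} with arbitrary exploitation rules and $N\ge8\iota/\rho^2$. It collects at most $4nH$ batches, and $\log\det(\Lambda_h/\lambda)\le2n/5$ holds throughout. Moreover, there is an event $\good$ of probability at least $1-\delta/3$ on which:
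\begin{enumerate}
\item[(i)] whenever the oracle returns $\mathrm{False}$, every probe at that level has mean score at most $4$;
\item[(ii)] the run does not abort.
\end{enumerate}
\end{lem}
\begin{proof}
Levels increase strictly along the recursion, so at most one call per level is open at any time. Each completed call at a level $h\ge1$ updates that level once. By the abort rule there are at most $n$ calls per level. Every test batch either starts a new call or ends a loop. Hence there are at most $2nH+1$ test batches and $nH$ label batches.

An update adds at most $1$ to the trace of $\Lambda_h$. We use the AM--GM inequality, $\lambda\le1$ and $\log(1+x)\le1+x/5$. After at most $n$ updates they give
\begin{equation}\label{eq:logdet}
\log\det(\Lambda_h/\lambda)\le d\log\Big(1+\frac n{d\lambda}\Big)\le d\log\frac e\lambda+\frac n5\le\frac{2n}5 .
\end{equation}

Let $\good$ be the event that the following three statements hold.
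\begin{itemize}
\item In every test, each probe with mean score above $4$ has empirical score above $2$.
\item In every test, each probe with mean score below $1$ has empirical score at most $2$.
\item In every label batch whose probe has mean score at least $1$, the empirical score is at least $1/2$.
\end{itemize}
At most $4mnH^2$ averages are involved. Given the past, each is an average of i.i.d.\ variables in $[0,\rho^{-2}]$. By~\eqref{eq:chernoff}, each fails with probability at most $e^{-N\rho^2/8}\le e^{-\iota}$. So $\prob[\good]\ge1-\delta/3$, and (i) holds on $\good$.

On $\good$, a call at level $h\ge1$ starts with a probe of mean score at least $1$. Neither its prefix nor $\Lambda_h$ changes before its label batch. The increment $\Delta=\sum_ic_i\phi_i\phi_i^\top$ therefore satisfies
\[
\mathrm{tr}(\Lambda_h^{-1}\Delta)\ge\frac1N\sum_ig\big(\norm{\phi_i}_{\Lambda_h^{-1}}\big)\ge\frac12 .
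\]
Since $\det(I+M)\ge1+\mathrm{tr}\,M$ for $M\succeq0$, the update multiplies $\det\Lambda_h$ by at least $3/2$. As $\log(3/2)>2/5$, an $n$-th update would contradict~\eqref{eq:logdet}.
\end{proof}

\begin{lem}[Regression error]\label{lem:reg}
Run Algorithm~\ref{alg} with arbitrary exploitation rules, and let $\zeta\le\rho/(4\sqrt n)$.
\begin{enumerate}
\item[(i)] At all times, $\big\|\hat\theta_h-\theta_h-\Lambda_h^{-1}(\Xi_h-\Gamma_h)\big\|_{\Lambda_h}\le\rho/2$.
\item[(ii)] If $N\ge8(n+\iota)/\rho^2$, then with probability at least $1-\delta/3$ we have $\norm{\Xi_h}_{\Lambda_h^{-1}}\le\rho/4$ for all $h$ at all times.
\end{enumerate}
\end{lem}
\begin{proof}
Write $y_i=\phi_i^\top\theta_h+\nu_i-b_i+\xi_i$, where $|\nu_i|\le\zeta$. Then
\[
\Lambda_h(\hat\theta_h-\theta_h)=\Xi_h-\Gamma_h-\lambda\theta_h+\sum_ic_i\nu_i\phi_i .
\]
We have $\norm{\lambda\theta_h}_{\Lambda_h^{-1}}\le\sqrt\lambda B=\rho/4$. Since $\sum_ic_i\le n$, Cauchy--Schwarz gives $|\sum_ic_i\nu_i\phi_i^\top v|\le\zeta\sqrt n\norm{v}_{\Lambda_h}$ for every $v$. So the last sum also has $\Lambda_h^{-1}$-norm at most $\rho/4$. This proves (i).

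For (ii) we use~\cite[Theorem~1]{ayps}. It states that if the vectors $x_i$ are predictable, the scalars $\eta_i$ are adapted and conditionally $R$-sub-Gaussian, and $V_k=\lambda I+\sum_{i\le k}x_ix_i^\top$, then with probability at least $1-\delta'$,
\[
\Big\|\sum_{i\le k}\eta_ix_i\Big\|_{V_k^{-1}}^2\le R^2\big(\log\det(V_k/\lambda)+2\log(1/\delta')\big)\quad\text{for all }k .
\]
Apply it at each level with $x_i=\sqrt{c_i}\phi_i$, $\eta_i=\sqrt{c_i}\xi_i$, $R^2=1/(4N)$ and $\delta'=\delta/(3H)$. By~\eqref{eq:logdet}, the right side is at most $(n+2\iota)/(4N)\le\rho^2/16$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Construction.}
Let $k=\lfloor\log_2(d_0-1)\rfloor-1\ge0$, so that $2^{k+1}\le d_0-1$ and $2^k\ge d_0/4$. Take a path $x_2,\dots,x_{H-k-1}$ with $x_j$ at level $j$. Give each $x_j$ one further child, the root of a complete binary tree of depth $k$. Each level contains at most $1+(1+2+\dots+2^k)\le d_0-1$ nodes. At an internal node, action $1$ leads to the first child and every other action leads to the last child.

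Every action at $s_1$ leads to $x_2$ with probability $1/C$. Otherwise it leads to a chain of sink states. An \emph{arm} is a pair of a leaf and an action. It pays a Bernoulli reward and then leads to the sinks, or ends the episode at level $H$. All other rewards are zero. The path has $H-k-2\ge H/2$ nodes, so there are at least $d_0KH/8$ arms. Number them $0,1,\dots,J$, where $J\ge d_0KH/16$.

In the MDP $M_0$, arm $0$ has mean $1/4+\gamma$ and all other arms have mean $1/4$. For $i\in[J]$, the MDP $M_i$ differs from $M_0$ only in that arm $i$ has mean $1/4+2\gamma$.

\emph{The assumptions hold.}
At a node $x$ we have $Q^*(x,a)=1/4+\Delta(x,a)$ with $\Delta(x,a)\in\{0,\gamma,2\gamma\}$. All actions tie at $s_1$ and at the sinks. This gives Assumption~\ref{as:gap}.

Under a deterministic policy, the state at a level $h\ge2$ is either always a sink, or one fixed node with probability $1/C$ and a sink otherwise. The function $V^*-V^\pi$ vanishes on sinks, and $s_1$ is fixed. This gives Assumption~\ref{as:var}.

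Use the basis $e_0,\dots,e_{d_0-1}$, and give the nodes of each level distinct indices $i(x)\in[d_0-1]$. Put $\phi_0(x)=(e_0+e_{i(x)})/\sqrt2$, $\phi_0(s_1)=e_0$, and $\phi_0=0$ on sinks. These features are the same for all the MDPs. Then $Q^*$ is realized by $\theta_1^a=V^*(s_1)e_0$ and
\[
\theta_h^a=\sqrt2\Big(\tfrac14e_0+\sum_{x\text{ at level }h}\Delta(x,a)\,e_{i(x)}\Big)\qquad(h\ge2).
\]
Each arm can be reached from at most one node per level. Hence $\norm{\theta_h^a}_2^2\le2(1/16+5\gamma^2)<1$.

\emph{Information.}
Let $T_i$ count the pulls of arm $i$ in $T$ episodes. The Kullback--Leibler divergence between Bernoulli laws with means $1/4$ and $1/4+2\gamma$ is at most $4\gamma^2/(3/16)\le22\gamma^2$. The chain rule and the Bretagnolle--Huber inequality~\cite[Theorem~14.2]{ls} give, for every event $F$ determined by the data and independent randomness,
\begin{equation}\label{eq:bh}
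\prob_0[F^c]+\prob_i[F]\ge\tfrac12\exp(-22\gamma^2\,\E_0T_i).
\end{equation}
The \emph{target} of a possibly randomized policy is the arm it pulls after entering $x_2$. Its law is the same in all the MDPs. A target other than $0$ costs $\gamma/C$ in $M_0$, and target $0$ costs $\gamma/C$ in $M_i$.

For the first claim, let $F$ be the event that the output policy targets arm $0$ with probability more than $1/2$. Both probabilities in~\eqref{eq:bh} are at most $\delta$, so $\E_0T_i\ge\log(1/(4\delta))/(22\gamma^2)$. An episode pulls an arm with probability $1/C$, so $\sum_i\E_0T_i\le T/C$. Summing over $i\in[J]$ proves the claim.

For the second claim, let $R$ be the largest expected regret over the family. Let $F$ be the event that a target drawn from the policy of a uniformly random episode is arm $0$. Both probabilities in~\eqref{eq:bh} are at most $CR/(\gamma T)$. Therefore
\[
R\ge\gamma\sum_{i\in[J]}\E_0T_i\ge\frac{J}{22\gamma}\log\frac{\gamma T}{4CR}.
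\]
Either $R\ge\sqrt T$, or the logarithm is at least $\log(\gamma\sqrt T/(4C))$. In both cases the claim follows for large $T$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:general} and Proposition~\ref{prop}}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Lemma~\ref{lem:count} bounds the number of trajectories. Put $\eta=\rho/(8n)$, so that the hypothesis reads $H\psi(\alpha)\le\eta$. We work on three events. The first is $\good$, and the second is the event of Lemma~\ref{lem:reg}(ii). The third is that every label batch whose biases have conditional mean at most $\eta$, given the past, has average bias at most $2\eta$. By~\eqref{eq:chernoff}, the third fails with probability at most $nHe^{-N\eta/3}\le nHe^{-\iota}\le\delta/3$.

We prove two invariants by induction over the steps of the run.
\begin{enumerate}
\item $\|\hat\theta_h-\theta_h\|_{\Lambda_h}\le\rho$ for every $h$.
\item The prefix passed to every call is $\alpha$-admissible.
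\end{enumerate}
Both hold at the start, since $\sqrt\lambda B=\rho/4$.

Suppose the oracle returns False at level $j$ for a policy $\pi$. In the weighted version $g(u)=\min\{u^2,u,\rho^{-2}\}$. Checking $u\le1$ and $u>1$ separately gives $\min\{1,\rho u\}\le\rho(1+g(u))$. By the first invariant, \eqref{eq:span} and Lemma~\ref{lem:count}(i),
\[
\E_{s\sim\dist_j^\pi}\min\{1,\err_{\hat\theta_j}(s)\}\le2\sum_{k=1}^m\E_{s\sim\dist_j^\pi}\min\{1,\rho\,u_j(s,\sigma_k(s))\}\le10m\rho=\alpha .
\]
So $j$ is a greedy level of $\pi$. A recursive call is made at the \emph{first} level that fails the check. Its prefix thus extends an admissible prefix by greedy levels and one probe. This preserves the second invariant.

When the loop of a call at level $h$ ends, $\pi$ is admissible and all levels $j>h$ are greedy. Hence
\begin{equation}\label{eq:rollout}
\sum_{j>h}\E_{s\sim\dist_j^\pi}[\gap(s,\pi(s))]\le H\psi(\alpha)\le\eta .
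\end{equation}
For $h\ge1$, the left side is the mean bias of the label batch that follows. So every label batch up to and including this one has average bias at most $2\eta$.

The weights ensure $c_i\norm{\phi_i}_{\Lambda_h^{-1}}\le1/N$ when they are computed. This remains true later, because $\Lambda_h$ only grows. After the update we therefore have
\[
\norm{\Gamma_h}_{\Lambda_h^{-1}}\le\frac1N\sum_ib_i\le2n\eta=\rho/4 .
\]
Lemma~\ref{lem:reg} now gives $\|\hat\theta_h-\theta_h\|_{\Lambda_h}\le\rho/2+\rho/4+\rho/4$, which preserves the first invariant.

On $\good$ the run does not abort. The theorem follows from~\eqref{eq:pd} and from~\eqref{eq:rollout} with $h=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\pi$ be $\alpha$-admissible, and let $h$ be a greedy level with vector $\theta$. Put $Y(s)=\gap(s,\pi(s))$ for $s\in\states_h$. Then $Y\le\min\{1,2\,\err_\theta\}$.

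(a) If $Y(s)>0$, then $\err_\theta(s)\ge\gamma/2$. This has probability at most $2\alpha/\gamma<1/C$. Apply Lemma~\ref{lem:last} to the policy that follows $\pi$ through level $h$ and $\pi^*$ afterwards. It shows that $Y=0$ almost surely.

(b) Put $\eta=(16m\kappa\alpha/\gamma)^q$, so that $H\eta\le\alpha$. Form a reference policy $\pi^\circ$ from $\pi$ by replacing each suboptimal action at a greedy level with that of $\pi^*$. For a greedy level $j$, let $p_j$ be the probability that $\pi$ errs at $s\sim\dist_j^{\pi^\circ}$. We show by induction that $p_j\le\eta$.

Trajectories of $\pi$ and $\pi^\circ$ can be coupled to agree until $\pi$ first errs at a greedy level. By the induction hypothesis, $\dist_j^\pi$ and $\dist_j^{\pi^\circ}$ are within total variation distance $(j-1)\eta\le\alpha$. The vector $\theta'$ used at level $j$ is thus $2\alpha$-accurate on $\dist_j^{\pi^\circ}$. Since $(4\kappa\alpha)^q\le\eta<2\alpha$, Lemma~\ref{lem:tail} gives $\norm{\err_{\theta'}}_{L^q}\le8m\kappa\alpha$ under this distribution. Markov's inequality yields $p_j\le\prob[\err_{\theta'}\ge\gamma/2]\le\eta$, which completes the induction.

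By the same coupling, $\pi$ errs at level $h$ with probability at most $h\eta$. Hence $\E_{\dist_h^\pi}Y\le H\eta$.

(c) Lemma~\ref{lem:tail} gives $\norm{Y}_{L^q}\le8m\kappa\alpha$. For every $t>0$,
\[
\E Y\le t\,\prob[0<Y\le t]+t^{1-q}\,\E Y^q\le t(t/\tau)^\beta+t^{1-q}(8m\kappa\alpha)^q .
\]
At $t=\tau(8m\kappa\alpha/\tau)^{q/(q+\beta)}$, both terms equal $\tau(8m\kappa\alpha/\tau)^p$. Finally, $p-1=\beta(q-1)/(q+\beta)>0$.
\end{proof}

\begin{lem}[From average error to a higher moment]\label{lem:tail}
Let $\pi$ be $(q,\kappa)$-regular, and let $\theta$ be $w$-accurate on $\dist_h^\pi$ with $(2\kappa w)^q<w$. Then $\norm{\err_\theta}_{L^q(\dist_h^\pi)}\le4m\kappa w$.
\end{lem}
\begin{proof}
Let $X_k=|\phi(s,\sigma_k(s))^\top(\theta-\theta_h)|\le\err_\theta(s)$. Suppose $\E X_k>2w$, and put $Z=2wX_k/\E X_k\le X_k$. Then $\E Z=2w$ and $\E Z^q\le(2\kappa w)^q<w$. Since $\min\{1,z\}\ge z-z^q$ for $z\ge0$,
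\[
w\ge\E\min\{1,Z\}\ge\E Z-\E Z^q>w,
\]
a contradiction. Hence $\norm{X_k}_{L^q}\le2\kappa w$ for every $k$. The claim follows from~\eqref{eq:span} and the triangle inequality.
\end{proof}

\end{document}
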